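# Pathwise a priori bounds and sharp error analysis for Q-learning with the Adam optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning is commonly implemented with the Adam optimizer, whereas its classical convergence theory concerns plain stochastic approximation steps. Existing guarantees for value learning with Adam-type updates either modify the optimizer and project the iterates, or assume that the iterates stay near their limit. We resolve the tabular case for unmodified Adam. Adapting the pathwise a priori bounds of Dereich, Do, and Jentzen to bootstrapped targets, we show that the iterates are bounded for every data sequence. We then show that the worst-case asymptotic error has the exact order $\sigma(1-\lambda)^{-1}\min\{1,\tau(1-\beta)\}$. Here $\sigma$ is the noise level, $\lambda$ the discount factor, $\tau$ the expected waiting time for a state-action pair, and $\beta$ the second moment parameter. Exploration may depend on the whole history. We also obtain last-iterate rates, and exact convergence when $\beta$ tends to one. For linear function approximation the answer is negative: we construct an on-policy problem on which temporal-difference learning with Adam diverges, however close $\beta$ is to one.

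## 1 Introduction

Tabular Q-learning converges to the optimal action-value function [17, 19], and on-policy temporal-difference (TD) learning converges with linear function approximation [18]. Both theorems concern steps that are proportional to the current TD error. Implementations commonly pass the TD error to the Adam optimizer [12] instead.

Whether the two theorems survive this change has remained open. Weng et al. [20] and Xiong et al. [21] pointed out the lack of guarantees and analyzed projected AMSGrad as a substitute. An and Huo [1] recently described the limit of linear TD learning for a close relative of Adam, on the event that the iterates stay near that limit. Stability is thus enforced or assumed in each of these works.

For strongly convex minimization, Dereich, Do, and Jentzen [4] removed a boundedness assumption of this kind. They regard the data as an arbitrary bounded sequence and run an induction on a bound for all earlier iterates. Two properties of Adam's effective learning rates are central to their argument. These rates cannot grow fast enough to offset the decay of the momentum, and a bound on the iterates bounds them from below.

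Since that method uses no independence, it suits Q-learning, whose regression targets are computed from the iterates. The estimate of [4] is too large to be fed back into the targets, however. We need a bound that exceeds the size of the targets only by an additive constant. We obtain one by replacing the energy function of [4] with an overshoot estimate, and we build an unconditional error analysis on it.

### 1.1 Main result: Unconditional error analysis for Q-learning with Adam

Throughout, $0\le\alpha<\sqrt\beta<1$, $\varepsilon>0$, and $(\gamma_n)_{n\in\mathbb N}\subseteq(0,\infty)$ is non-increasing. We use the convention $0^0=1$ and write
$$
\rho=\frac{\alpha}{\sqrt\beta},\quad K=\frac1{1-\rho},\quad h_n=\frac{1-\beta}{1-\beta^n},\quad t_n=\sum_{j=1}^n\gamma_j,\quad \Gamma_k=\sup_{n\ge k}\frac{\gamma_n}{\sqrt{h_n}}.
$$
We call $(\Theta_n)_{n\ge0}$ an *Adam sequence with innovations* $(g_n)_{n\ge1}$ if $m_0=v_0=0$ and, coordinatewise,
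$$
\begin{gathered}
m_n=\alpha m_{n-1}+(1-\alpha)g_n,\qquad v_n=\beta v_{n-1}+(1-\beta)g_n^2,\qquad \hat v_n=\frac{v_n}{1-\beta^n},\\
V_n=\frac{\gamma_n}{(1-\alpha^n)(\varepsilon+\sqrt{\hat v_n})},\qquad \Theta_n=\Theta_{n-1}+V_nm_n .
\end{gathered}\tag{1}
$$
This is the algorithm of [12], with $(\alpha,\beta)$ in place of $(\beta_1,\beta_2)$ and with $g_n$ in the role of the negative gradient. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

**Theorem 1.1.** *Let $\mathcal S,\mathcal A$ be non-empty finite sets, let $I=\mathcal S\times\mathcal A$, $\lambda\in[0,1)$, $\sigma\ge0$, $\tau\ge1$, and let $\mathsf P$ be a probability kernel from $I$ to $\mathbb R\times\mathcal S$ with bounded support. Let $Q^*\in\mathbb R^I$ solve*
$$Q^*(i)=\int\bigl(r+\lambda\max_aQ^*(s,a)\bigr)\,\mathsf P(i,dr,ds),\qquad i\in I,$$
*and assume $|r+\lambda\max_aQ^*(s,a)-Q^*(i)|\le\sigma$ for all $i\in I$ and all $(r,s)$ in the support of $\mathsf P(i,\cdot)$.*

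*Let $(J_n,R_n,S_n)_{n\ge1}$ be an $I\times\mathbb R\times\mathcal S$-valued process adapted to a filtration $(\mathcal F_n)_{n\ge0}$. Assume that $(R_n,S_n)$ has conditional law $\mathsf P(J_n,\cdot)$ given $\mathcal F_{n-1}$ and $J_n$, and that*
$$\mathbb E\bigl[\inf\{k\ge1\colon J_{n+k}=i\}\,\big|\,\mathcal F_n\bigr]\le\tau\qquad\text{for all }n\ge0,\ i\in I.\tag{2}$$
*Let $Q_0\in\mathbb R^I$, let $(Q_n)$ be the Adam sequence with innovations*
$$g_n(i)=\mathbf 1_{\{J_n=i\}}\bigl(R_n+\lambda\max_aQ_{n-1}(S_n,a)-Q_{n-1}(i)\bigr),$$
*and set*
$$A=\|Q_0-Q^*\|+\frac{\sigma+K^2\Gamma_1}{1-\lambda},\qquad D=K\min\Bigl\{(1-\beta)^{-1/2},\,1+\frac{2A}\varepsilon\Bigr\}.$$
*Then the following hold.*

*(i) Almost surely, $\sup_n\|Q_n-Q^*\|\le A$.*

*(ii) If $t_n\to\infty$ and $\gamma_n\log n\to0$, then almost surely*
$$\limsup_{n\to\infty}\|Q_n-Q^*\|\le\frac{\sigma}{1-\lambda}\min\bigl\{1,\,80K\tau(1-\beta)\bigr\}.$$

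*(iii) Let $p\in(0,1)$, let $1\le k<n$ with $40K\tau h_k\le1$, and let $\eta=768KD\gamma_k\log(2|I|n/p)$. Then, with probability at least $1-p$,*
$$\|Q_n-Q^*\|\le\frac{2\max\{40K\tau\sigma h_k,\ \sqrt{\tau\sigma\eta},\ \tau^2\eta\}}{1-\lambda}+2A\exp\Bigl(-\frac{(1-\lambda)(t_n-t_k)}{50\tau(\varepsilon+2A)}\Bigr).$$

Here $J_n$ is the state-action pair visited at step $n$, $R_n$ is the reward, and $S_n$ is the next state. Condition (2) requires no stationarity. In a communicating Markov decision process it holds whenever every action is always chosen with at least some fixed positive probability, as under epsilon-greedy exploration.

The assumptions in (ii) hold for every non-increasing sequence with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. In that case $\Gamma_1\le(\sum_n\gamma_n^2)^{1/2}$, so the bound in (i) stays finite as $\varepsilon\to0$ and $\beta\to1$. In a deterministic environment we have $\sigma=0$, and (ii) gives exact convergence for all $\alpha^2<\beta$. With noise, exact convergence holds if $\beta$ is increased to one during training (Corollary 3.5).

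To read off a rate from (iii), fix the problem and $\alpha$. For a run of length $n$, take the constant learning rate $c\,n^{-1}\log n$ with $c$ large, and take $k=\lfloor n/2\rfloor$ and $p=1/n$. The choice $1-\beta=n^{-1/2}$ gives the last-iterate error $O(n^{-1/2}\log n)$. The choice $1-\beta=n^{-2/5}$ gives $O(n^{-2/5}\log n)$ uniformly in $\varepsilon\in(0,1]$. The numerical constants are not optimized.

### 1.2 Sharpness, and divergence under linear function approximation

The bound in (ii) is attained up to a factor that depends only on $K$.

**Theorem 1.2.** *Let $\lambda\in[0,1)$, $\sigma>0$, $\tau\ge2$, and assume $\varepsilon\le\sigma/\sqrt{2\tau}$ and $t_n\to\infty$. Then there is an instance of Theorem 1.1 with one state, two actions, and i.i.d. actions such that, for every $Q_0$, almost surely*
$$\limsup_{n\to\infty}\|Q_n-Q^*\|\ge\frac{\sigma}{200K(1-\lambda)}\min\{1,\tau(1-\beta)\}.$$

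The convergence theorem for on-policy linear TD learning, in contrast, has no counterpart for Adam. Even boundedness fails.

**Theorem 1.3.** *There is $\lambda_0\in(0,1)$ with the following property. For all $\lambda\in[\lambda_0,1)$ and $q\in(0,1)$ there are an irreducible aperiodic Markov chain on a finite set $\mathcal S$ and features $\phi\colon\mathcal S\to\mathbb R^3$ spanning $\mathbb R^3$ such that, whenever $\alpha^2+q\le\beta$, the following holds for some $C\in(0,\infty)$.*

*For every $\varepsilon$, every $(\gamma_n)$, and every trajectory $(S_n)_{n\ge0}$ of the chain, every Adam sequence with innovations*
$$g_n=\phi(S_{n-1})\,\bigl\langle\lambda\phi(S_n)-\phi(S_{n-1}),\Theta_{n-1}\bigr\rangle\tag{3}$$
*and $\min_i|\Theta_0(i)|\ge C(\varepsilon+\gamma_1)$ satisfies $|\Theta_n|\ge t_n/C$ for all $n$.*

The innovations (3) are those of TD(0) with zero rewards. The value function is represented exactly by the parameter $0$, and ordinary TD(0) with Robbins–Monro step sizes converges to it [18]. The chain is chosen before $\alpha$ and $\beta$. For $q=0.1$, one chain covers $\alpha=0.9$ together with every $\beta\in[0.91,1)$.

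### 1.3 Literature review

The closest results on value learning are [1, 16, 20, 21]. The works [20, 21] treat AMSGrad and [16] treats an AdaGrad-type method. All three use a projection and non-increasing effective learning rates.

An and Huo [1] study linear policy evaluation with fixed moment parameters and with $\varepsilon$ inside the square root. They expand the displacement of the limit, which is of order $1-\beta$, and observe that this expansion can require $1-\beta$ to be small relative to the visit frequencies. Their convergence results are conditional on the iterates staying near the displaced limit, and they leave the case $\beta\to1$ during training unproved. Theorem 1.1 and Corollary 3.5 are global and unconditional, use Adam's actual denominator, and cover control with adaptive exploration. Theorem 1.3 shows that, for Adam, no such global result holds with general features. The divergence results for Adam in [15, 22] concern offline learning with neural networks.

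In minimization, Adam can fail to converge [14], and a problem-dependent choice of $\beta$ near one restores convergence to a neighborhood of the critical points [23]. Its bias under asymmetric noise is analyzed in [5], using the Adam vector field of [6, 7]. Our example for Theorem 1.2 uses this asymmetry. The product of a waiting time and $1-\beta$ also governs the rare-token bias of RMSProp found by Kar [11]. For small $\beta$, the proof of Theorem 1.3 uses the mechanism of [14]. For $\beta$ near one it needs a different, rotational mechanism.

For ordinary Q-learning, an inductive boundedness proof is given in [9], and finite-time bounds with time-varying policies or in terms of hitting times are given in [10, 13]. We do not claim that the terms involving $\eta$ in Theorem 1.1(iii) are optimal. Section 3 borrows three standard tools: summation by parts with a Poisson equation [2], control of errors by the variation of the effective learning rates [3], and exponential inequalities with realized squared increments [8].

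### 1.4 Structure of this article

Section 2 contains the pathwise estimates. Section 3 combines them with a martingale argument to prove Theorem 1.1. Section 4 proves Theorems 1.2 and 1.3.

## 2 A priori bounds for Adam with bootstrapped targets

The arguments of this section are deterministic. The main result is Proposition 2.3, which we apply to Q-learning in Subsection 2.3.

### 2.1 Estimates for the effective learning rates

**Lemma 2.1.** *Let $(\Theta_n)$ be a real-valued Adam sequence. Then*

*(i) $(h_n)$ is non-increasing and $\max\{1-\beta,1/n\}\le h_n\le1-\beta+1/n$;*

*(ii) $(1-h_n)V_n\le V_{n-1}$ for all $n\ge2$;*

*(iii) $V_n|g_n|\le K\gamma_nh_n^{-1/2}$ and $\alpha^{n-k}V_n|m_k|\le K\rho^{n-k}\gamma_nh_n^{-1/2}$ for all $1\le k\le n$;*

*(iv) if $|g_j|\le G$ for all $j\le n$, then $V_n\ge\gamma_n/(\varepsilon+G)$, and (iii) also holds with $G/\varepsilon$ in place of $h_n^{-1/2}$.*

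*Proof of Lemma 2.1.* Item (i) follows from $h_n^{-1}=\sum_{j=0}^{n-1}\beta^j$ and $h_n=1-\beta+\beta^nh_n$. With $\hat v_0=0$, the recursion (1) gives
$$\hat v_n=(1-h_n)\hat v_{n-1}+h_ng_n^2,\qquad \hat v_n\ge h_n\beta^{n-j}g_j^2\quad(1\le j\le n).\tag{4}$$
Hence $\varepsilon+\sqrt{\hat v_n}\ge(1-h_n)(\varepsilon+\sqrt{\hat v_{n-1}})$. Since $\gamma_n/(1-\alpha^n)$ is non-increasing, this proves (ii).

Next, (4) and $1-\alpha^n\ge1-\alpha$ show that
$$(1-\alpha)\alpha^{n-j}V_n|g_j|\le\gamma_n\rho^{n-j}\min\{h_n^{-1/2},|g_j|/\varepsilon\}.$$
Taking $j=n$ and using $(1-\alpha)^{-1}\le K$ gives the first bound in (iii). Summing over $j\le k$ gives the second. The same steps give the variants in (iv). Finally, $|g_j|\le G$ for $j\le n$ implies $\hat v_n\le G^2$, which gives the lower bound in (iv). ∎

### 2.2 Pathwise bounds for general innovations

Once the innovations have changed sign, the momentum can carry the sequence only a bounded distance further. This distance does not depend on the size of the earlier innovations.

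**Lemma 2.2.** *Let $(\Theta_n)$ be a real-valued Adam sequence, let $1\le k\le n$, and assume $g_j\le0$ for $k<j\le n$. Then*
$$\Theta_n\le\Theta_{k-1}+K^2\Gamma_k+(1-\alpha)\sum_{j=k+1}^nV_jg_j.$$

*Proof of Lemma 2.2.* For $k<j\le n$ we have $m_j\le\alpha^{j-k}m_k+(1-\alpha)g_j$. Insert this into $\Theta_n-\Theta_{k-1}=\sum_{j=k}^nV_jm_j$. Lemma 2.1(iii) bounds $\sum_{j=k}^n\alpha^{j-k}V_j|m_k|$ by $K^2\Gamma_k$. ∎

**Proposition 2.3.** *Let $I$ be finite, let $\lambda\in[0,1)$ and $\sigma\ge0$, and let $(e_n)$ be an Adam sequence in $\mathbb R^I$. Assume for all $n\ge1$ and $i\in I$ that*
$$|e_{n-1}(i)|>\sigma+\lambda\max_{j<n}\|e_j\|\quad\Longrightarrow\quad g_n(i)\,e_{n-1}(i)\le0.\tag{5}$$
*Then $\sup_n\|e_n\|\le A$, where $A=\|e_0\|+(\sigma+K^2\Gamma_1)/(1-\lambda)$.*

*Proof of Proposition 2.3.* We use induction on $n$. Let $n\ge1$, assume $\|e_j\|\le A$ for $j<n$, and fix $i$. Let $k\in\{1,\dots,n\}$ be the largest index such that $k=1$ or $e_{k-1}(i)\le\sigma+\lambda A$. By (5) we have $g_j(i)\le0$ for $k<j\le n$. Lemma 2.2 therefore gives
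$$e_n(i)\le\max\{\|e_0\|,\sigma+\lambda A\}+K^2\Gamma_1\le A.$$
The same argument applies to $-e_n(i)$. ∎

### 2.3 Pathwise bounds for Q-learning

Until the end of Section 3 we work in the setting of Theorem 1.1. We write
$$e_n=Q_n-Q^*,\qquad\chi_n(i)=\mathbf 1_{\{J_n=i\}},\qquad\xi_n=R_n+\lambda\max_aQ^*(S_n,a)-Q^*(J_n).$$
After removing a null set, $|\xi_n|\le\sigma$ for all $n$. Since the maximum is $1$-Lipschitz,
$$\bigl|g_n(i)-\chi_n(i)(\xi_n-e_{n-1}(i))\bigr|\le\lambda\chi_n(i)\|e_{n-1}\|.\tag{6}$$

**Corollary 2.4.** *We have $\sup_n\|e_n\|\le A$. Moreover, in every coordinate and for all $1\le k\le n$,*
$$V_n\ge\frac{\gamma_n}{\varepsilon+2A},\qquad V_n|g_n|\le D\gamma_n,\qquad\alpha^{n-k}V_n|m_k|\le D\rho^{n-k}\gamma_n.\tag{7}$$

*Proof of Corollary 2.4.* Inequality (6) implies (5), so Proposition 2.3 gives the first claim. By (6) again, $\|g_n\|\le\sigma+(1+\lambda)A\le2A$. Now (7) follows from Lemma 2.1. ∎

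Condition (5) also holds if $g_n(i)$ is any non-negative combination of terms $r+\lambda\max_aQ_j(s,a)-Q_{n-1}(i)$ with $j<n$ and $(r,s)$ in the support of $\mathsf P(i,\cdot)$. The a priori bound therefore also covers mini-batches, replay buffers, and delayed targets.

**Proposition 2.5.** *Assume $\gamma_n\to0$. On the event that $\sum_n\gamma_n\chi_n(i)=\infty$ for all $i\in I$, we have $\limsup_n\|e_n\|\le\sigma/(1-\lambda)$.*

*Proof of Proposition 2.5.* Let $L=\limsup_n\|e_n\|$, which is finite by Corollary 2.4. Fix $\kappa>0$ and $i\in I$, and put $\ell=\sigma+\lambda(L+\kappa)+\kappa$. Choose $N$ such that $K^2\Gamma_N\le\kappa$ and $\|e_j\|\le L+\kappa$ for $j\ge N$.

If $j>N$ and $e_{j-1}(i)>\ell$, then (6) gives $g_j(i)\le-\kappa\chi_j(i)$. If $e_{j-1}(i)>\ell$ held for all large $j$, then Lemma 2.2 and (7) would give $e_n(i)\to-\infty$, which is impossible. For all large $n$ there is therefore a largest $k\in(N,n]$ with $e_{k-1}(i)\le\ell$. Lemma 2.2 gives $e_n(i)\le\ell+\kappa$.

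The same holds for $-e_n(i)$, so $L\le\sigma+\lambda L+3\kappa$. Now let $\kappa\to0$. ∎

## 3 Error analysis for Q-learning with Adam

We now use the cancellation of the noise. The difficulty is that $V_n$ is correlated with both the noise and the visits. By Lemma 2.1(ii), however, the total variation of $(V_n)$ is at most about $2(1-\beta)\sum_nV_n$, up to a boundary term. Proposition 3.3 bounds the effect of these correlations by this variation. It compares the result with the restoring drift, which is proportional to $\tau^{-1}\sum_nV_n$.

### 3.1 Consequences of the exploration condition

**Lemma 3.1.** *Let $(x_n)\subseteq\mathbb R$ satisfy $\liminf_nn^{-1}\sum_{j\le n}x_j>0$, and assume $t_n\to\infty$. Then $\sum_{j\le n}\gamma_jx_j\to\infty$.*

*Proof of Lemma 3.1.* For some $c,C>0$, all partial sums of $(x_j-c)$ are at least $-C$. Since $(\gamma_j)$ is non-increasing, summation by parts gives $\sum_{j\le n}\gamma_jx_j\ge ct_n-C\gamma_1$. ∎

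**Lemma 3.2.** *Fix $i\in I$ and let $H_n\in[1,\tau]$ be the left-hand side of (2). Then*
$$\mathbb E[1+H_n-H_{n-1}\mid\mathcal F_{n-1}]\le\tau\,\mathbb E[\chi_n(i)\mid\mathcal F_{n-1}].\tag{8}$$
*If $t_n\to\infty$, then $\sum_n\gamma_n\chi_n(i)=\infty$ almost surely.*

*Proof of Lemma 3.2.* The waiting times $T_n=\inf\{k\ge1\colon J_{n+k}=i\}$ satisfy $T_{n-1}=1+(1-\chi_n(i))T_n$. Hence $1+H_n-H_{n-1}-\chi_n(i)H_n$ is a bounded martingale difference sequence. This proves (8). The strong law for martingales gives $\liminf_nn^{-1}\sum_{j\le n}\chi_j(i)\ge1/\tau$ almost surely, so Lemma 3.1 applies. ∎

### 3.2 Descent during an excursion

For $\kappa\in(0,A]$ and $k\in\mathbb N$ put
$$u(\kappa)=\frac{\kappa}{4\tau(\varepsilon+2A)},\qquad x_k(\kappa)=\frac{\kappa^2}{384KD\tau(\sigma+\tau\kappa)\gamma_k}.$$
We call $(k,\kappa)$ *admissible* if
$$20K\tau h_k(\sigma+\kappa)\le\kappa\qquad\text{and}\qquad x_k(\kappa)\ge1.\tag{9}$$
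If $(k,\kappa)$ is admissible, then so is $(l,\kappa)$ for every $l\ge k$.

**Proposition 3.3.** *Let $(k,\kappa)$ be admissible, let $i\in I$, and let $E_j=\{e_j(i)\ge\lambda\|e_j\|+\kappa\}$. With probability at least $1-\exp(-x_k(\kappa))$, every $n\ge k$ for which $E_k,\dots,E_{n-1}$ all occur satisfies*
$$e_n(i)\le e_k(i)+\frac\kappa2-u(\kappa)(t_n-t_k).\tag{10}$$
*The same holds with $-e$ in place of $e$.*

*Proof of Proposition 3.3.* Since (6) and (7) are invariant under a change of sign of $(e,g,m,\xi)$, it suffices to treat $e$. We suppress the coordinate $i$ and set
$$x=x_k(\kappa),\qquad B=\sigma+\kappa,\qquad B'=\sigma+\tau\kappa,\qquad w=\frac{8\tau D\gamma_k}{\kappa},\qquad W_j=\min\{V_j,w\}.$$
All sums run over $k<j\le n$. We write $\Sigma=\sum W_j$ and $\Delta=2h_k\Sigma+w$.

*Step 1: Variation.* Lemma 2.1 gives $W_j-W_{j-1}\le h_kW_j$ for $j>k$. Therefore
$$W_n+\sum|W_j-W_{j-1}|=W_k+2\sum(W_j-W_{j-1})^+\le\Delta.\tag{11}$$
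By summation by parts, every sequence $(c_j)_{j=k}^n$ with $c_k=0$ satisfies
$$\Bigl|\sum W_j(c_j-c_{j-1})\Bigr|\le\Delta\max_j|c_j|.\tag{12}$$

*Step 2: Truncation.* If $V_j\ne W_j$, then $W_j=w$. Hence (7) gives
$$\sum(V_j-W_j)|m_j|\le\frac{D\gamma_k}{w}\Sigma=\frac{\kappa}{8\tau}\Sigma.\tag{13}$$

*Step 3: Momentum.* Let $y_j=\max\{g_j,-B\}$. On $E_{j-1}$, inequality (6) and $\xi_j-\kappa\ge-B$ imply
$$g_j\le y_j\le\chi_j(\xi_j-\kappa),\qquad|y_j|\le\min\{B,|g_j|\}.\tag{14}$$
Suppose that $E_k,\dots,E_{n-1}$ occur. Define $c_k=0$ and $c_j=\alpha c_{j-1}+(1-\alpha)y_j$. Then
$$|c_j|\le B,\qquad m_j\le\alpha^{j-k}m_k+c_j,\qquad c_j=y_j-\frac{\alpha}{1-\alpha}(c_j-c_{j-1}).$$
Since $\alpha/(1-\alpha)\le K-1$, we obtain from (7) and (12) that
$$\sum W_jm_j\le KD\gamma_k+(K-1)B\Delta+\sum W_jy_j.\tag{15}$$

*Step 4: Visits.* Let $z_j=\frac\kappa\tau(1+H_j-H_{j-1})$, so that $|z_j|\le\kappa$. Applying (12) to the sequence $H_j-H_k$ gives
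$$\sum W_jz_j\ge\frac\kappa\tau\Sigma-\kappa\Delta.\tag{16}$$

*Step 5: Noise.* Let $Y_j=\mathbf 1_{E_{j-1}}(y_j+z_j)$ and $\theta=1/(18B'w)$. We have $\mathbb E[\chi_j\xi_j\mid\mathcal F_{j-1}]=0$. Thus (8) and (14) give $\mathbb E[Y_j\mid\mathcal F_{j-1}]\le0$. Moreover, $|Y_j|\le2B$ and $\theta w|Y_j|\le1/2$.

It follows that $\prod_{j=k+1}^n(1+\theta W_{j-1}Y_j)$, $n\ge k$, is a positive supermartingale. By Ville's maximal inequality, with probability at least $1-\exp(-x)$ its logarithm is at most $x$ for all $n$. We work on this event.

For $|a|,|b|\le1/2$ we have $\log(1+a)\ge b-b^2-2|a-b|$. Take $a=\theta W_{j-1}Y_j$ and $b=\theta W_jY_j$, and use (11). This yields
$$\sum W_jY_j\le\frac x\theta+\theta\sum W_j^2Y_j^2+4B\Delta.$$
By (7) and (14),
$$W_jY_j^2\le2BD\gamma_k+2w\kappa^2=\frac{2w\kappa}{\tau}\Bigl(\frac B8+\tau\kappa\Bigr)\le\frac{9w\kappa B'}{4\tau}.$$
Consequently,
$$\sum W_jY_j\le18xB'w+\frac{\kappa}{8\tau}\Sigma+4B\Delta.\tag{17}$$

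*Step 6: Conclusion.* If $E_k,\dots,E_{n-1}$ occur, then $y_j=Y_j-z_j$ for $k<j\le n$. We combine (13), (15), (16), and (17), and use $(K+3)B+\kappa\le5KB$. This gives
$$e_n(i)-e_k(i)=\sum V_jm_j\le\Bigl(10KBh_k-\frac{3\kappa}{4\tau}\Bigr)\Sigma+5KBw+KD\gamma_k+18xB'w.$$
By (9), the coefficient of $\Sigma$ is at most $-\kappa/(4\tau)$. Since $B\le B'$, $D\gamma_k\le B'w$, and $x\ge1$, the last three terms sum to at most $24KxB'w=\kappa/2$. Finally, $w\ge8\gamma_k/A$, so (7) gives $\Sigma\ge(t_n-t_k)/(\varepsilon+2A)$. This proves (10). ∎

### 3.3 Error bounds and exact convergence

**Proposition 3.4.** *Let $(k,\kappa)$ be admissible and let $k<n\le\infty$. With probability at least $1-2|I|\sum_{k\le l<n}\exp(-x_l(\kappa))$, every integer $j\in[k,n]$ satisfies*
$$\|e_j\|\le b_j:=\max\Bigl\{\frac{2\kappa}{1-\lambda},\ \|e_k\|+\kappa-u(\kappa)(t_j-t_k)\Bigr\}.$$

*Proof of Proposition 3.4.* We work on the event that the conclusion of Proposition 3.3 holds for all coordinates, both signs, and all starting times $l\in[k,n)$. Write $u=u(\kappa)$. We have $u\le1\le D$, and (9) gives $D\gamma_k\le\kappa/384$.

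We use induction on $j$, the case $j=k$ being clear. Let $j>k$ and fix $i$. Let $l\in\{k,\dots,j\}$ be minimal such that $E_l,\dots,E_{j-1}$ all occur, where this requirement is void for $l=j$. Then
$$e_j(i)\le e_l(i)+\frac\kappa2-u(t_j-t_l).$$
If $l=k$, the right-hand side is at most $b_j$. Otherwise $E_{l-1}$ fails, so the induction hypothesis and (7) give $e_l(i)\le\lambda b_{l-1}+\kappa+D\gamma_l$. Since $b_{l-1}\le b_j+u(t_j-t_{l-1})$, we obtain
$$e_j(i)\le\lambda b_j+\frac{3\kappa}2+(D+u)\gamma_l\le\lambda b_j+2\kappa\le b_j.$$
The same argument applies to $-e_j(i)$. ∎

*Proof of Theorem 1.1.* Item (i) is part of Corollary 2.4.

For (ii), Proposition 2.5 and Lemma 3.2 give the bound $\sigma/(1-\lambda)$. We may therefore assume $80K\tau(1-\beta)<1$. Let $\kappa\in(40K\tau(1-\beta)\sigma,A]$. This interval is non-empty because $A>\sigma$. Since $h_k\to1-\beta$ and $\gamma_k\to0$, the pair $(k,\kappa)$ is admissible for large $k$. Since $\gamma_l\log l\to0$, the series $\sum_l\exp(-x_l(\kappa))$ converges.

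Apply Proposition 3.4 with $n=\infty$ and let $k\to\infty$. This shows that $\limsup_j\|e_j\|\le2\kappa/(1-\lambda)$ almost surely. Letting $\kappa$ decrease to $40K\tau(1-\beta)\sigma$ proves (ii).

For (iii), set
$$\kappa_*=\max\{40K\tau\sigma h_k,\sqrt{\tau\sigma\eta},\tau^2\eta\},\qquad b_*=\frac{2\kappa_*}{1-\lambda},\qquad T=\frac{16\tau(\varepsilon+2A)}{1-\lambda},\qquad N=\Bigl\lfloor\frac{t_n-t_k}{2T}\Bigr\rfloor.$$
We show that $\|e_n\|\le\max\{b_*,2^{-N}A\}$ with probability at least $1-p$. This implies (iii), because $(\log2)/32>1/50$. By (i), we may assume $b_*<A$ and $N\ge1$.

Every $\kappa\in[\kappa_*,A]$ satisfies the first condition in (9). It also satisfies $\tau\eta(\sigma+\tau\kappa)\le2\kappa^2$, and hence $x_k(\kappa)\ge\log(2|I|n/p)>1$. Since $\gamma_j\le\Gamma_1\le T$ for all $j$, there are indices $k=n_0<\dots<n_N=n$ with $t_{n_r}-t_{n_{r-1}}\ge T$.

Let $b^{(r)}=\max\{b_*,2^{-r}A\}$. Apply Proposition 3.4 on $[n_{r-1},n_r]$ with $\kappa=(1-\lambda)b^{(r)}/2$, for which $u(\kappa)T=2b^{(r)}\ge b^{(r-1)}$. Outside the exceptional event, $\|e_{n_{r-1}}\|\le b^{(r-1)}$ then implies $\|e_{n_r}\|\le b^{(r)}$. We have $\|e_{n_0}\|\le A=b^{(0)}$, and the exceptional probabilities sum to at most $p$. ∎

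**Corollary 3.5.** *In Theorem 1.1, replace $\beta$ at step $n$ by $\beta_{(n)}\in(\alpha^2,1)$, and replace $\beta^n$ in (1) by $\pi_n=\prod_{j\le n}\beta_{(j)}$. Assume that $(\beta_{(n)})$ is non-decreasing with limit $1$, that $t_n\to\infty$ and $\gamma_n\log n\to0$, and that $\sup_n\gamma_n^2/(1-\beta_{(n)})<\infty$. Then $Q_n\to Q^*$ almost surely.*

*Proof of Corollary 3.5.* Redefine $h_n=(1-\beta_{(n)})/(1-\pi_n)$ and $\rho=\alpha/\sqrt{\beta_{(1)}}$. Then $(h_n)$ is non-increasing. Since $\pi_n\le\beta_{(n)}^n$, we have $1-\beta_{(n)}\le h_n\le1-\beta_{(n)}+1/n$. In particular, $h_n\to0$ and $\Gamma_1<\infty$.

The relations (4) hold with $\beta_{(1)}$ in place of $\beta$, so items (ii)–(iv) of Lemma 2.1 remain valid. The proofs of Corollary 2.4 and Propositions 3.3 and 3.4 therefore apply unchanged with $D=K(1+2A/\varepsilon)$. For every $\kappa\in(0,A]$, the pair $(k,\kappa)$ is now admissible for large $k$. As in the proof of Theorem 1.1(ii), we obtain $\limsup_n\|e_n\|\le2\kappa/(1-\lambda)$ almost surely. Let $\kappa\to0$. ∎

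## 4 Lower bounds and divergence

We prove Theorem 1.2 in Subsection 4.1 and Theorem 1.3 in Subsections 4.2 and 4.3. As in [6, 7], both proofs compare Adam with the moving averages obtained by freezing the parameter.

### 4.1 Sharpness of the asymptotic error

*Proof of Theorem 1.2.* Multiplying the rewards, $Q_0$, $\varepsilon$, and $(\gamma_n)$ by a common positive factor multiplies $(Q_n)$ by that factor. We may therefore assume $\sigma=2$ and $\varepsilon^2\le2/\tau$. Write
$$h=1-\beta,\qquad\delta=\frac{\min\{1,\tau h\}}{100K}.$$

Action 1 is chosen with probability $1/\tau$. Its reward is $2$ with probability $1/3$ and $-1$ with probability $2/3$. Action 2 has the reward $-1/(1-\lambda)$. Then $Q^*=(0,-1/(1-\lambda))$, and the assumptions of Theorem 1.1 hold.

Extend $X_n=\mathbf 1_{\{J_n=1\}}R_n$ to an i.i.d. sequence indexed by $\mathbb Z$, and put
$$U_n=\Bigl(\varepsilon+\Bigl[h\sum_{j\le n}\beta^{n-j}X_j^2\Bigr]^{1/2}\Bigr)^{-1},\quad\mu_n=(1-\alpha)\sum_{j\le n}\alpha^{n-j}X_j,\quad\bar\mu_n=(1-\alpha)\sum_{j\le n}\alpha^{n-j}|X_j|.$$

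Consider the event $\mathcal E=\{\limsup_n\|Q_n-Q^*\|<\delta/(1-\lambda)\}$. On $\mathcal E$, action 1 is eventually greedy, so eventually $|g_n(1)-X_n|\le\delta|X_n|$. It follows that
$$m_n(1)\le\mu_n+\delta\bar\mu_n+o(1),\qquad|V_n(1)/\gamma_n-U_n|\le2\delta U_n+o(1).$$
Hence, on $\mathcal E$,
$$\frac{Q_n(1)-Q_{n-1}(1)}{\gamma_n}\le Z_n+o(1),\qquad Z_n:=U_n(\mu_n+4\delta\bar\mu_n).$$
The sequence $(Z_n)$ is bounded, stationary, and ergodic. If $\mathbb E[Z_0]<0$, the ergodic theorem and Lemma 3.1 give $Q_n(1)\to-\infty$ almost surely on $\mathcal E$. Then $\mathcal E$ is a null event, which is the claim. It remains to prove $\mathbb E[Z_0]<0$.

Let $w=(1-\alpha)\sum_{n\ge0}\alpha^nU_n$. The superscripts $+$ and $-$ will indicate that $X_0$ is replaced by $2$ and by $-1$, respectively. We have $U_n^+\le U_n^-\le\beta^{-n/2}U_0^-$ for $n\ge0$. Therefore
$$w^-\le(1-\alpha)KU_0^-,\qquad w^--w^+\ge(1-\alpha)(U_0^--U_0^+)\ge0.$$
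By stationarity,
$$
\begin{aligned}
\mathbb E[Z_0]&=\mathbb E\bigl[(X_0+4\delta|X_0|)w\bigr]=\frac2{3\tau}\mathbb E\bigl[(1+4\delta)w^+-(1-4\delta)w^-\bigr]\\
&\le\frac{2(1-\alpha)}{3\tau}\Bigl(8\delta K\,\mathbb E[U_0^-]-\mathbb E[U_0^--U_0^+]\Bigr).
\end{aligned}\tag{18}
$$

Let $Y=h\sum_{j<0}\beta^{-j}X_j^2$, so that $\mathbb E[Y]\le2/\tau$. Then
$$U_0^--U_0^+=U_0^-\,\frac{\sqrt{4h+Y}-\sqrt{h+Y}}{\varepsilon+\sqrt{4h+Y}}\ge U_0^-f(4h+Y),\qquad f(y)=\frac{3h}{2(\varepsilon\sqrt y+y)}.$$
Both $U_0^-$ and $f(4h+Y)$ are decreasing functions of $Y$, and $f$ is convex. Put $y_0=4h+2/\tau\ge\varepsilon^2$. Chebyshev's association inequality and Jensen's inequality give
$$\mathbb E[U_0^--U_0^+]\ge f(y_0)\,\mathbb E[U_0^-]\ge\frac{3h}{4y_0}\mathbb E[U_0^-]\ge\frac{\min\{1,\tau h\}}8\,\mathbb E[U_0^-].$$
Since $8/100<1/8$, the right-hand side of (18) is negative. ∎

### 4.2 A criterion for divergence

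**Lemma 4.1.** *Fix $\alpha$ and $\beta$. Let $\mathcal B$ be a uniformly bounded family of sequences $(B_n)_{n\in\mathbb Z}$ of $d\times d$ matrices. For such a sequence and $\theta\ne0$ define, coordinatewise,*
$$\mu_n(\theta)=(1-\alpha)\sum_{j\le n}\alpha^{n-j}B_j\theta,\qquad\nu_n(\theta)=(1-\beta)\sum_{j\le n}\beta^{n-j}(B_j\theta)^2,\qquad F_n(\theta)=\frac{\mu_n(\theta)}{\sqrt{\nu_n(\theta)}}.$$
*Assume that the coordinates of $\nu_n(\theta)$ are bounded away from zero, uniformly over $\mathcal B$, $n$, and $|\theta|=1$. Let $\Psi\in C^1(\mathbb R^d\setminus\{0\},(0,\infty))$ be positively homogeneous of degree one, let $T\in\mathbb N$, and assume for all sequences in $\mathcal B$, all $k\in\mathbb Z$, and all $|\theta|=1$ that*
$$\sum_{n=k+1}^{k+T}\langle\nabla\Psi(\theta),F_n(\theta)\rangle\ge2.\tag{19}$$
*Then there is $C\in(0,\infty)$, independent of $\varepsilon$, $(\gamma_n)$, and $(B_n)\in\mathcal B$, such that every Adam sequence with $g_n=B_n\Theta_{n-1}$ and $|\Theta_0|\ge C(\varepsilon+\gamma_1)$ satisfies $|\Theta_n|\ge t_n/C$ for all $n$.*

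*Proof of Lemma 4.1.* All constants below depend only on $\alpha,\beta,\mathcal B,\Psi,T$. With $\Psi(0)=0$, the function $\Psi$ is Lipschitz and comparable to $|\cdot|$. Put $\psi_n=(\Psi(\Theta_n)-\Psi(\Theta_{n-1}))/\gamma_n$. By Lemma 2.1(iii), $|\Theta_n-\Theta_{n-1}|\le C_1\gamma_n$ and $|\psi_n|\le C_1$.

Let $0\le k<n\le k+T$. Then $|\Theta_{j-1}-\Theta_k|\le C_1\gamma_1(n-j+T)$ for $1\le j\le n$. The triangle inequalities in the weighted $\ell^1$ and $\ell^2$ norms give
$$\Bigl|\frac{m_n}{1-\alpha^n}-\mu_n(\Theta_k)\Bigr|+\Bigl|\sqrt{\hat v_n}-\sqrt{\nu_n(\Theta_k)}\Bigr|\le C_2\bigl(\gamma_1+\beta^{k/2}|\Theta_k|\bigr).$$
The last term accounts for the indices $j\le0$ and for the bias corrections.

The coordinates of $\sqrt{\nu_n(\Theta_k)}$ are bounded below by a positive multiple of $|\Theta_k|$. Moreover, $F_n$ and $\nabla\Psi$ are bounded and homogeneous of degree zero, and $\nabla\Psi$ is uniformly continuous near the unit sphere. By the mean value theorem, there are therefore $k_0$ and $C_3$ such that
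$$|\psi_n-\langle\nabla\Psi(\Theta_k),F_n(\Theta_k)\rangle|\le1/T$$
whenever $k\ge k_0$ and $\Psi(\Theta_k)\ge C_3(\varepsilon+\gamma_1)$. For such $k$, (19) gives $\sum_{n=k+1}^{k+T}\psi_n\ge1$, and hence
$$\Psi(\Theta_{k+T})-\Psi(\Theta_k)\ge\frac{t_{k+T}-t_k}{T}-C_1T(\gamma_{k+1}-\gamma_{k+T+1}).\tag{20}$$

Assume $\Psi(\Theta_0)\ge C_3(\varepsilon+\gamma_1)+C_1(k_0+T)\gamma_1$. The last term in (20) telescopes, so by induction (20) applies at every $k\in k_0+T\mathbb N_0$. Using $|\psi_n|\le C_1$ for the remaining steps, we get $\Psi(\Theta_n)\ge\Psi(\Theta_0)-C_4\gamma_1+t_n/T$ for all $n$. The claim follows for large $C$. ∎

### 4.3 Divergence of on-policy linear TD learning

If the features run slowly around a closed curve, the mean TD update is almost a rotation. The next lemma shows that dividing each coordinate by its root mean square can turn this rotation into an outward spiral.

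Let $\varphi\colon[0,3]\to\mathbb R^2$ be the piecewise linear path with values $(0,0),(2,0),(1,1),(0,0)$ at the times $0,1,2,3$. Given $N\in\mathbb N$ and $\lambda$, put $\varphi_j=\varphi(j/N)$ and, for $i\in\{1,2\}$,
$$G_j\theta=\varphi_{j-1}\langle\lambda\varphi_j-\varphi_{j-1},\theta\rangle,\qquad a_i(\theta)=\Bigl[\sum_{j=1}^{3N}(G_j\theta)_i^2\Bigr]^{1/2},\qquad f_i^N(\theta)=\frac{\sum_{j=1}^{3N}(G_j\theta)_i}{a_i(\theta)}.$$

**Lemma 4.2.** *There are $N\ge2$, $c>0$, and $\Psi\in C^1(\mathbb R^2\setminus\{0\},(0,\infty))$, positively homogeneous of degree one, such that for all $\lambda\in[1-N^{-2},1]$ and $|\theta|=1$,*
$$\min\{a_1(\theta),a_2(\theta)\}\ge c\qquad\text{and}\qquad\langle\nabla\Psi(\theta),f^N(\theta)\rangle\ge c.$$

*Proof of Lemma 4.2.* Let $b_i(\theta)=[\int_0^3(\varphi(s))_i^2\langle\varphi'(s),\theta\rangle^2\,ds]^{1/2}$. Integration over the three sides gives
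$$\int_0^3\varphi(s)\langle\varphi'(s),\theta\rangle\,ds=(\theta_2,-\theta_1),\qquad3b_1^2=24\theta_1^2-12\theta_1\theta_2+8\theta_2^2,\qquad3b_2^2=2\theta_1^2+2\theta_2^2.$$
Both quadratic forms are positive definite. As $N\to\infty$, convergence of Riemann sums gives
$$\sqrt N a_i\to b_i,\qquad N^{-1/2}f^N\to f:=(\theta_2/b_1,-\theta_1/b_2),$$
uniformly in $|\theta|=1$ and $\lambda\in[1-N^{-2},1]$. It thus suffices to find $\Psi$ with $\langle\nabla\Psi,f\rangle>0$ on the unit circle.

At $\theta=(\cos\omega,\sin\omega)$, the radial and angular components of $f$ are
$$f_{\mathrm{rad}}=\cos\omega\sin\omega\,(b_1^{-1}-b_2^{-1}),\qquad f_{\mathrm{ang}}=-b_1^{-1}\sin^2\omega-b_2^{-1}\cos^2\omega<0.$$
With $y(\omega)=b_2/b_1$ we get
$$\zeta(\omega):=\frac{f_{\mathrm{rad}}}{|f_{\mathrm{ang}}|}=\cos\omega\sin\omega\,\frac{y(\omega)-1}{y(\omega)\sin^2\omega+\cos^2\omega}.$$
The last fraction is strictly increasing in $y$. For $\omega\in(0,\pi/2)$, the negative cross term in $b_1^2$ gives $y(\omega)>y(-\omega)$, and therefore $\zeta(\omega)+\zeta(-\omega)>0$. Since $\zeta$ is $\pi$-periodic, its mean $\bar\zeta$ is positive.

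In polar coordinates $(r,\omega)$, define $\Psi=r\exp\bigl(\int_0^\omega(\zeta(s)-\bar\zeta)\,ds\bigr)$. On the unit circle,
$$\langle\nabla\Psi,f\rangle=\Psi\cdot\bigl(f_{\mathrm{rad}}+(\zeta-\bar\zeta)f_{\mathrm{ang}}\bigr)=\Psi\,\bar\zeta\,|f_{\mathrm{ang}}|>0.\qquad∎$$

*Proof of Theorem 1.3.* Take $N,c,\Psi$ from Lemma 4.2, put $\lambda_0=1-N^{-2}$, and fix $\lambda$ and $q$. Choose $\delta\in(0,1)$ with $\delta\sqrt{6N}\max|\nabla\Psi|\le c/2$. Choose an integer $\ell>\max\{1/\delta,8/q\}$ and put $\Lambda=3N+\ell+2$. The parameters $M>1/\lambda$ and $L\in\mathbb N$ will be chosen in Step 3.

*Step 1: The chain.* The chain runs deterministically through $L$ blocks of $\Lambda$ states each.

- The first $3N+1$ states of each block have the features $(\varphi_0,0),\dots,(\varphi_{3N},0)$. We call them a *lap*.
- In the first $L-1$ blocks, the remaining $\ell+1$ states have the feature $0$.
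- In the last block they have the features $(0,0,1),(0,0,M),\dots,(0,0,M^\ell)$. We call them the *ladder*.

From its last state the chain returns to its first state, either directly or through one extra state with feature $0$, each with probability $1/2$. The chain is irreducible. It is aperiodic because it has cycles of lengths $L\Lambda$ and $L\Lambda+1$. The features span $\mathbb R^3$.

Since $\varphi_0=\varphi_{3N}=0$, the first two coordinates of $\Theta_n$ and the third coordinate form two separate Adam sequences with linear innovations. Every trajectory extends to one indexed by $\mathbb Z$. It therefore suffices to check the hypotheses of Lemma 4.1 for one of these two sequences, uniformly over all such trajectories.

*Step 2: Large $\beta$.* Consider the first two coordinates and let $|\theta|=1$. Each lap produces the matrices $G_1,\dots,G_{3N}$, and all other $B_n$ vanish. Successive laps start $\Lambda$ or $\Lambda+1$ steps apart. Hence
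$$\frac{(1-\beta)\beta^\Lambda}{1-\beta^{\Lambda+1}}\le\frac{\nu_n(\theta)_i}{a_i(\theta)^2}\le\frac{1-\beta}{1-\beta^\Lambda}.$$
As $\beta\to1$, these bounds tend to $1/(\Lambda+1)$ and $1/\Lambda$. Since $\Lambda>1/\delta$, there is $\beta_0\in(0,1)$, independent of $M$ and $L$, such that
$$\bigl|\Lambda^{-1/2}a_i(\theta)\,\nu_n(\theta)_i^{-1/2}-1\bigr|\le\delta\qquad\text{for all }\beta\ge\beta_0.\tag{21}$$

Fix $\beta\ge\beta_0$. Interchanging the order of summation gives, coordinatewise,
$$\sum_{n=k+1}^{k+T}F_n(\theta)=\sum_{j=k+1}^{k+T}w_j\,B_j\theta+O(1),\qquad w_j=(1-\alpha)\sum_{n\ge j}\alpha^{n-j}\nu_n(\theta)^{-1/2}.$$
The error is uniform in $k$, $T$, $\theta$, and the trajectory. Each $w_j$ is an average of the vectors $\nu_n(\theta)^{-1/2}$, so it also satisfies the bound (21).

By the Cauchy–Schwarz inequality, $\sum_j|(G_j\theta)_i|\le\sqrt{3N}\,a_i(\theta)$. A complete lap therefore contributes $\sqrt\Lambda\,(f^N(\theta)+z)$ to the sum on the right, where $|z|\le\delta\sqrt{6N}$. The inner product of this contribution with $\nabla\Psi(\theta)$ is at least $c\sqrt\Lambda/2$. The at most two incomplete laps contribute $O(1)$. Thus (19) holds for large $T$, and Lemma 4.1 applies.

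*Step 3: Small $\beta$.* Let $\alpha^2+q\le\beta\le\beta_0$. Then $\rho^2\le1-q$, so $K\le2/q$. Consider the third coordinate, with the absolute value in the role of $\Psi$. Since $F_n$ is odd, we may take $\theta=1$. A passage through the ladder produces the innovations
$$x_j=M^{2j}(\lambda M-1)>0\quad(0\le j<\ell),\qquad x_\ell=-M^{2\ell},$$
and all other innovations vanish. In particular, $\nu_n$ is bounded away from zero.

At a time $n$ at which $x_j$ occurs, write
$$\mu_n=(1-\alpha)x_j(1+r_1),\qquad\nu_n=(1-\beta)x_j^2(1+r_2).$$
Each $|x_j|$ with $j\ge1$ is at least $M|x_{j-1}|$. Hence the earlier steps of the same passage contribute at most $1/(M-1)$ to $|r_1|$ and to $|r_2|$. Fix $M>\max\{9,1/\lambda\}$.

Earlier passages lie at least $L\Lambda-\ell$ steps in the past, and $\max\{\alpha,\beta\}\le\sqrt{\beta_0}$. We can thus fix $L$, independently of $\alpha$ and $\beta$, so that they contribute at most $1/8$. Then $|r_1|,|r_2|\le1/4$. Consequently $F_n$ has the sign of $x_j$, and
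$$\frac12\le\frac{\sqrt{1-\beta}}{1-\alpha}\,|F_n|\le2.$$

Between two passages we have $F_n=\rho F_{n-1}$. The sum of the $F_n$ from the start of one passage up to the start of the next is therefore at least
$$\frac{1-\alpha}{\sqrt{1-\beta}}\Bigl(\frac\ell2-2K\Bigr),$$
which is positive because $\ell>8/q\ge4K$. These time intervals have bounded length, so (19) holds for large $T$. Lemma 4.1 again applies. ∎
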